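\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\imp}[1]{\mathsf{imp}({#1})}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\begin{document}

\title{Short Network Codes for Speedup in Switches:\\
Disjoint Generations and the Constant $1+1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Intra-flow network coding can replace speedup in a multicast switch, but the codes known to achieve its rate region have no fixed limit on the number of packets they mix. We ask how much speedup must be put back when each flow is coded in disjoint generations of at most $g$ packets. If admissible traffic needs speedup at most $t$ with unrestricted intra-flow coding, we show that speedup $1+t/e+O(\sqrt{(\log g)/g})$ suffices in a switch of any size. One may take $t$ to be the imperfection ratio of the enhanced conflict graph. For every $t\in[1,\frac{e}{e-1}]$, the term $1+t/e$ is best possible in $N\times N$ switches with $g=o(\log N)$. In particular, the speedup needed to recover the whole coded rate region tends to $1+1/e$ when $1\ll g\ll\log N$, and to $1$ when $g\gg\log N$. When the traffic has only unicasts and broadcasts, this gap disappears: a factor $1+O(\sqrt{(\log g)/g})$ suffices in every $K\times N$ switch.
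\end{abstract}

\section{Introduction}

An input-queued crossbar switch can serve any unicast traffic that overloads none of its ports \cite{uni100}. With multicast traffic this fails \cite{marsan}, and the fabric has to run faster than the lines, {\it i.e.} it needs \emph{speedup}.

Sundararajan {\it et al.} \cite{infocom} showed that coding among the packets of a flow enlarges the rate region, and described the new region by the \emph{enhanced conflict graph}. Kim, Sundararajan and M\'edard \cite{ksm} (see also \cite{journal}) bounded the speedup that is still needed by the imperfection ratio of this graph. They concluded that coding, which can be done in software, can stand in for speedup, which takes hardware.

This comparison does not count the length of the code. The schedule in \cite{infocom} codes together all packets of a flow in a frame, and even the basic $2\times N$ example is served by a code on $N-1$ packets. Practical systems code within \emph{generations} of limited size \cite{chou}, since both the header and the decoding work per packet grow with that size. In this paper, we ask how much of the saving in speedup survives if generations are disjoint and contain at most $g$ packets. One might expect nearly all of it to survive once $g$ is a large constant. This turns out to be false. Our contributions are:
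\begin{enumerate}
\item We show that admissible traffic which needs speedup at most $t$ with unrestricted intra-flow coding needs at most $1+t/e+O(\sqrt{(\log g)/g})$ with generations of size $g$, whatever the size of the switch.
\item We prove a matching lower bound. For every $t\in[1,\frac{e}{e-1}]$, some such traffic needs $1+t/e-o(1)$ in an $N\times N$ switch with $g=o(\log N)$. The order $\log N$ is the true threshold.
\item We show that for unicasts and broadcasts, the class studied in \cite{ksm}, generations of size $g$ cost only a factor $1+O(\sqrt{(\log g)/g})$ in every $K\times N$ switch.
\end{enumerate}

The closest earlier result on switches is that coding can be worth a speedup of $1.5-\frac1N$ over no coding \cite{infocom,ksm}, which is the case $g=1$. We know of no earlier study of this trade-off for $g\ge2$. Generation size has been studied for erasure channels \cite{li}. In particular, Swapna, Eryilmaz and Shroff \cite{swapna} found a phase transition at generation size $\log N$ for broadcast to $N$ receivers, below which the throughput tends to zero. In a switch, however, the scheduler decides which transmissions an output misses. A lower bound must therefore defeat every schedule, and the loss below the threshold is only a constant factor.

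We borrow three ideas. Uncoordinated inputs keep a fraction $1-1/e$ of the outputs busy, as is familiar from one round of parallel iterative matching \cite{pim}. Our use of Hall's theorem in Section \ref{upper} follows the analysis of $d$-ary cuckoo hashing \cite{cuckoo}. The lower bound uses coordinate sampling, the locality-sensitive hash of Indyk and Motwani \cite{lsh}.

Section \ref{def} sets up the model. Section \ref{first} revisits the $2\times N$ example and treats long generations. Sections \ref{upper} and \ref{lower} prove the upper and lower bounds of $1+t/e$. Section \ref{KxN} deals with unicasts and broadcasts, and Section \ref{conclusion} lists open questions.

\section{Notation and Definitions}\label{def}

A $K\times N$ switch has $K$ inputs and $N\ge2$ outputs. In each slot, an input sends at most one packet, and an output listens to at most one input. A \emph{flow} $f=(i,J)$ has an input $i$, a fanout set $J$ of outputs, and a rate $r_f$. Its \emph{subflows} are the triples $(i,J,j)$ with $j\in J$. A rate vector $\rr$ is \emph{admissible} if the total rate at each input and at each output is at most $1$. Coding always means intra-flow coding.

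\subsection{Rate region}

The enhanced conflict graph $G$ has a vertex for each subflow. Two subflows are adjacent if they have the same output, or if they belong to different flows at the same input. Its stable sets are thus the valid configurations of the switch. Let $\RR$ be the rate region with unrestricted coding.

\begin{theorem}\label{stab}
\emph{(Sundararajan {\it et al.} \cite{infocom}) $\rr\in\RR$ if and only if there is a random stable set of $G$ that contains each subflow of each flow $f$ with probability $r_f$.}
\end{theorem}

Probabilities of at least $r_f$ are also enough, since vertices can be dropped at random. Every $\rr\in\RR$ is admissible.

\subsection{Generations}

The packets of each flow are partitioned into generations, and each transmission is computed from a single generation. A \emph{$g$-frame} of length $L$ consists of generations of size at most $g$ and a schedule of $L$ slots with the following property: for each generation, of size $k$ say, each output in its fanout set hears at least $k$ transmissions of that generation.

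This property is necessary for decoding, by counting. It is also sufficient, by using an MDS code\footnote{In an MDS code of dimension $k$, such as a Reed--Solomon code, any $k$ symbols determine the message. We do not restrict the field size or the frame length.} for each generation. The model covers online schedulers, because the generations completed in the first $L$ slots form a $g$-frame.

The rate of a flow in a frame is its number of packets divided by $L$. Let $\RR_g\subseteq\RR$ be the closure of the set of rate vectors of $g$-frames. Then $\RR_1$ is the region for fanout splitting without coding. Frames can be concatenated and packets can be deleted, so $\RR_g$ is convex and closed under lowering rates. In particular, it contains the expected rate vector of any random $g$-frame.

\subsection{Speedup}

The speedups that $\rr$ needs with unrestricted codes and with short codes are
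\begin{align*}
s(\rr)&=\min\{s\ge0:\rr\in s\RR\},\\
s_g(\rr)&=\min\{s\ge0:\rr\in s\RR_g\}.
\end{align*}
Clearly $s(\rr)\le s_g(\rr)$. The \emph{imperfection ratio} $\imp{G}$ is the least factor by which the stable set polytope of $G$ must be scaled to contain all nonnegative vectors that satisfy the clique inequalities \cite{gerke}.

\begin{proposition}\label{impbound}
\emph{(Kim, Sundararajan and M\'edard \cite{ksm}) If $\rr$ is admissible, then $s(\rr)\le\imp{G}$.}
\end{proposition}

\subsection{Standard tools}

We use Hall's theorem in the following form. Suppose that each of several clients demands some number of slots from a list of its own. The demands can be met with disjoint sets of slots if, for every set of clients, the union of their lists is at least as large as their total demand.

If $X$ is a sum of independent indicators and $\E X\ge(1+\epsilon)a$, then the Chernoff bound gives
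\begin{equation}\label{chernoff}
\Pr(X<a)\le\exp\Big(-\frac{\epsilon^2a}{2(1+\epsilon)}\Big).
\end{equation}
The same holds for negatively associated indicators. These include the indicators of occupied bins when balls are thrown independently, and unions of independent negatively associated families \cite{dr}. Finally, Hoeffding's inequality says that a sum of $n$ independent variables, each confined to an interval of length $c$, exceeds its mean by $y$ or more with probability at most $\exp(-2y^2/(nc^2))$.

\section{Speedup for Code Length}\label{first}

In this section, we make two simple observations. The first concerns the $2\times N$ example of \cite{infocom,ksm}. Input 1 has a broadcast of rate $1-\frac1N$, and input 2 has a unicast of rate $\frac1N$ to every output. This rate vector lies in $\RR$ \cite{infocom}.

\begin{proposition}\label{example}
\emph{In this example, $s_g(\rr)\ge1-\frac1N+\frac1{g+1}$.}
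\end{proposition}
\begin{IEEEproof}
Take a $g$-frame of length $L$ with $P$ broadcast packets and $T$ unicast packets. In at least $T$ slots, some output listens to input 2. A broadcast generation of size $k$ that is sent only $k$ times cannot use such a slot, so these generations hold $P_0\le L-T$ packets. Every other broadcast generation of size $k$ takes at least $k+1\ge(1+\frac1g)k$ slots. Hence $L\ge P_0+(1+\frac1g)(P-P_0)$, which gives $L\ge P+T/(g+1)$.
\end{IEEEproof}

For $g=1$ this is the known bound of $1.5-\frac1N$. The loss that it shows vanishes as $g$ grows.

The second observation is that generations much longer than $\log N$ lose almost nothing. We need a construction that will be used again. Let $\rr\ne0$ be rational, let $t=s(\rr)$, and let $m$ be a positive integer such that every $mr_f$ is an integer. Give flow $f$ exactly $mr_f$ generations of size $g$. In a \emph{coordinated slot}, we draw the stable set of Theorem \ref{stab} for $\rr/t$, and each flow present in it sends one of its generations, chosen uniformly. An output that follows the stable set hears any given generation destined to it with probability
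\begin{equation}\label{hear}
\frac{r_f}{t}\cdot\frac1{mr_f}=\frac1{tm}.
\end{equation}
Rational vectors suffice for our upper bounds, since we can approximate $\rr$ from below and $\RR_g$ is closed.

\begin{proposition}\label{long}
\emph{If $g\ge4\ln(gN)$, then every $\rr$ satisfies}
\[
s_g(\rr)\le\frac{g}{g-1}\bigg(1+2\sqrt{\frac{\ln(gN)}{g}}\bigg)s(\rr).
\]
\end{proposition}
\begin{IEEEproof}
Let $\epsilon=2\sqrt{\ln(gN)/g}\le1$, and run $\lceil(1+\epsilon)tgm\rceil$ independent coordinated slots. By (\ref{chernoff}) and (\ref{hear}), the probability that some destination hears a given generation fewer than $g$ times is at most $Ne^{-\epsilon^2g/4}=1/g$. Delete all such generations. What remains is a $g$-frame with at least $(g-1)mr_f$ packets of flow $f$ in expectation. Now let $m\to\infty$.
\end{IEEEproof}

\section{Imperfection Ratio Bounds Speedup\\ for Short Codes}\label{upper}

In this section, we remove the dependence on $N$. When $g$ is small, an output cannot simply follow the stable sets. We let it choose its slots by a matching, and we add uncoordinated slots to ensure that the matching exists.

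Put $d=g+2$, and define $\epsilon_g>0$ by
\[
\frac{\epsilon_g^2\,g}{2(1+\epsilon_g)}=\ln(60d^2).
\]
Thus $\epsilon_g=O(\sqrt{(\log g)/g})$ as $g\to\infty$.

Let $\rr\ne0$ be rational and admissible, and take $t$, $m$ and the generations as in Section \ref{first}. By admissibility, each input holds at most $m$ generations, and each output wants at most $m$. The schedule has two phases.
\begin{itemize}
\item The first phase has $d$ rounds of $m$ slots. In each round, each input sends each of its generations once, in slots given by a uniformly random injection.
\item The second phase has $\lceil(\frac1e+\epsilon_g)tgm\rceil$ coordinated slots.
\end{itemize}
All these random choices are independent. For a set $S$ of generations, let $X(S)$ be the number of slots in which at least one member of $S$ is sent.

\begin{lemma}\label{balls}
\emph{Let $S$ consist of $k$ generations wanted by one output. Then $X(S)$ stochastically dominates a sum $X_0+X_1+\dots+X_d$ of independent variables, where $X_0$ is binomial with mean at least $(\frac1e+\epsilon_g)gk$, and each of $X_1,\dots,X_d$ is the number of occupied bins when $k$ balls are thrown uniformly into $m$ bins.}
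\end{lemma}
\begin{IEEEproof}
Let $X_0$ count the coordinated slots in which the stable set connects the output to a member of $S$. Its mean follows from (\ref{hear}).

In a round of the first phase, reveal the slots of the members of $S$ one by one. Suppose that $u$ slots have been occupied so far, $v$ of them by the input of the next member. That member lands in a new slot with probability $(m-u)/(m-v)\ge1-u/m$. The right side is the probability that a ball lands in a new bin when $u$ bins are occupied. We can therefore couple the two processes so that occupied slots are never fewer than occupied bins.
\end{IEEEproof}

\begin{lemma}\label{hall}
\emph{Fix an output. With probability tending to $1$ as $m\to\infty$, every set $S$ of generations that it wants has $X(S)\ge g|S|$.}
\end{lemma}
\begin{IEEEproof}
Let $p_k$ be the probability that some set of size $k$ fails, and let $x=k/m\le1$. There are at most $\binom mk\le(e/x)^k$ sets of this size.

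Suppose first that $x\le1/(11d^2)$. If $X_1+\dots+X_d<gk$, then at least $2k$ of the $dk$ balls land in occupied bins. Each ball does so with conditional probability at most $x$. Hence
\[
p_k\le\Big(\frac ex\Big)^k\binom{dk}{2k}x^{2k}
\le\Big(\frac{e^3d^2x}{4}\Big)^k\le2^{-k}.
\]
This also shows that $p_k\to0$ for each fixed $k$.

Suppose next that $x>1/(11d^2)$. For $i\ge1$, concavity gives $\E X_i\ge m(1-e^{-x})\ge(1-\frac1e)k$. So $X_0+\dots+X_d$ has mean at least $(1+\epsilon_g)gk$. By (\ref{chernoff}),
\[
p_k\le(11ed^2)^k(60d^2)^{-k}\le2^{-k}.
\]
Dominated convergence now gives $\sum_kp_k\to0$.
\end{IEEEproof}

\begin{theorem}\label{main}
\emph{For every switch, every admissible $\rr$ and every $g\ge1$,}
\[
s_g(\rr)\le1+\frac2g+\Big(\frac1e+\epsilon_g\Big)s(\rr).
\]
\emph{The same bound holds with $\imp{G}$ in place of $s(\rr)$.}
\end{theorem}
\begin{IEEEproof}
The number of outputs does not depend on $m$. So, for large $m$, some outcome satisfies the conclusion of Lemma \ref{hall} at all outputs. By Hall's theorem, each output can assign $g$ slots to every generation it wants, without using a slot twice. We obtain a $g$-frame that carries $gmr_f$ packets of flow $f$ in $(g+2)m+\lceil(\frac1e+\epsilon_g)tgm\rceil$ slots. Let $m\to\infty$. The last claim follows from Proposition \ref{impbound}.
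\end{IEEEproof}

Since $s(\rr)\le s_g(\rr)$, letting $g\to\infty$ shows that $s(\rr)\le\frac e{e-1}$ for admissible $\rr$. The bound is therefore $1+s(\rr)/e+O(\sqrt{(\log g)/g})$, with an absolute constant.\footnote{Even for $g=1$, the bound does not depend on the switch size. Reference \cite{ksm} reports from \cite{marsan} that the speedup without coding is unbounded. By Theorem \ref{main}, that statement cannot hold for the region $\RR_1$ defined here, in which frames may be arbitrarily long. We do not use it.}

\section{A Matching Lower Bound}\label{lower}

In this section, we show that the two phases above are in effect forced. Our traffic pattern has two kinds of outputs. \emph{Test outputs} can be busy for much more than $1-1/e$ of the time only if the flows that are sent together form tight clusters. \emph{Parity outputs} ensure that almost every short generation has a destination that cannot afford to hear its clustered transmissions. About one unit of time must then be spent on unclustered transmissions.

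\subsection{The traffic pattern}

Fix $\lambda\in(0,1)$ and $\delta\in(0,\frac1{10})$, and put
\[
\tau=1-\frac{1-\lambda}{e}.
\]
Let $\rho$ be the least positive integer with $\lambda^\rho\le\delta$, and let $n=\lceil g/\delta\rceil$. Let $w$ be the least integer such that
\[
w\ge n\rho/\delta,\qquad w\ge\delta^{-3},\qquad(1-\lambda)^w\le\delta.
\]
Finally, set
\[
q=\lceil4^w/\delta^2\rceil,\qquad M=q^{w-1},\qquad Q=\lceil wq^2/\delta^2\rceil.
\]
For fixed $\lambda$ and $\delta$, we have $w=O(g)$ and $q,Q\le e^{O(g)}$.

The inputs are the elements of $\mathbb Z_q$. There is one flow of rate $1/M$ for each point $x\in\mathbb Z_q^w$, and its input is $\pi(x)=\sum_ax_a$. Each input has $M$ flows. We specify an output by the set of points whose flows it wants.

A \emph{selection} is a set of points with at most one point from each input. The flows sent in any slot form a selection. The \emph{line} $\ell_a(x)$ consists of the $q$ points that agree with $x$ outside coordinate $a$. Every line is a selection. For a set $F$ of points and $x\in F$, define the \emph{share} of $x$ in $F$ as
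\[
\phi_F(x)=\frac1w\sum_{a=1}^w\frac1{|F\cap\ell_a(x)|}.
\]
Writing $\dist$ for Hamming distance, we measure the clustering of a selection $A$ by
\[
\Lambda(A)=\frac1{q^2}\sum_{x,x'\in A}\lambda^{\dist(x,x')}.
\]

\begin{lemma}\label{tests}
\emph{There are sets of points $F_1,\dots,F_Q$ such that:}
\begin{enumerate}
\item[\emph{(a)}] \emph{each has size at most $M$, and their average size is at least $(1-3\delta)M$;}
\item[\emph{(b)}] \emph{$\phi_{F_j}(x)\ge\tau-\delta$ for all $j$ and all $x\in F_j$;}
\item[\emph{(c)}] \emph{each selection $A$ meets at most a fraction $1-\frac1e+\frac{\Lambda(A)}e+\delta$ of them.}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $Y$ contain each coordinate independently with probability $1-\lambda$, and write $x_Y$ for the restriction of $x$ to $Y$. Let $h:\mathbb Z_q^Y\to\mathbb Z_q$ be a uniformly random function, and put
\[
F=\{x:\pi(x)=h(x_Y)\}.
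\]
Given $Y$, each point lies in $F$ with probability $1/q$. If $a\notin Y$, then $F$ meets each line in direction $a$ exactly once. So $|F|=M$ unless $Y$ contains all coordinates.

Condition on $x\in F$. This does not change the law of $Y$. For $a\notin Y$, the $a$-th term in the sum defining $\phi_F(x)$ is $1$. The points other than $x$ on the lines $\ell_a(x)$, $a\in Y$, have restrictions to $Y$ that differ from one another and from $x_Y$. They therefore lie in $F$ independently. Thus the $w$ terms are independent, and for $a\in Y$ the term is $1/(1+B)$, where $B$ is binomial with parameters $q-1$ and $1/q$. Each term has mean
\[
\lambda+(1-\lambda)\big(1-(1-1/q)^q\big)\ge\tau.
\]
By Chebyshev's inequality, $\phi_F(x)<\tau-\delta$ with conditional probability at most $1/(4w\delta^2)\le\delta$.

Let $F'$ be empty if $Y$ contains all coordinates. Otherwise, let $F'$ consist of the points of $F$ with $\phi_F(x)\ge\tau-\delta$. Then $|F'|\le M$ and $\E|F'|\ge(1-2\delta)M$. Deleting points cannot lower the shares of the others, so $F'$ satisfies (b).

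Now fix a selection $A$. For $y\in\mathbb Z_q^Y$, let $\alpha_y=|\{x\in A:x_Y=y\}|/q$, so that $\sum_y\alpha_y\le1$. The points of $A$ have distinct inputs. Using $e^\alpha\ge1+\alpha$, we get
\begin{align*}
\Pr(F\cap A=\emptyset\mid Y)&=\prod_y(1-\alpha_y)\\
&\ge\prod_ye^{-\alpha_y}(1-\alpha_y^2)
\ge\frac1e\Big(1-\sum_y\alpha_y^2\Big).
\end{align*}
Two points agree on $Y$ with probability $\lambda^{\dist(x,x')}$, so $\E\sum_y\alpha_y^2=\Lambda(A)$. Hence $F'$ meets $A$ with probability at most $1-\frac1e+\frac{\Lambda(A)}e$.

Take $Q$ independent copies of $F'$. By Hoeffding's inequality, (a) fails with probability at most $e^{-2Q\delta^2}\le e^{-2wq^2}$, and so does (c) for any given $A$. There are $(M+1)^q+1\le e^{wq^2}$ such events. Some outcome avoids them all.
\end{IEEEproof}

The test outputs are $F_1,\dots,F_Q$. The parity outputs are
\[
H_{Z,c}=\Big\{x:\sum_{a\notin Z}x_a=c\Big\},
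\]
one for each $c\in\mathbb Z_q$ and each set $Z$ of at most $n\rho$ coordinates. Each parity output wants exactly $M$ flows. The resulting rate vector $\rr$ is therefore admissible. The parity outputs with $|Z|\le1$ that contain $x$ determine $x$, so different points have different fanout sets and are indeed different flows. The switch has $q$ inputs and at most $Q+2^wq$ outputs.

\subsection{Speedup with unrestricted codes}

\begin{lemma}\label{ideal}
\emph{$s(\rr)\le1/(\tau-\delta)$.}
\end{lemma}
\begin{IEEEproof}
Choose one of the $wM$ lines uniformly, and let each input send its flow on that line. Each output listens to a uniformly chosen flow among those on the line that it wants, if there are any. This is a random stable set in which output $F$ hears flow $x\in F$ with probability $\phi_F(x)/M$.

At a test output, the share is at least $\tau-\delta$ by Lemma \ref{tests}(b). The output $H_{Z,c}$ meets each line in a direction outside $Z$ exactly once, so its shares are at least $1-n\rho/w\ge\tau-\delta$. By Theorem \ref{stab}, $(\tau-\delta)\rr\in\RR$.
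\end{IEEEproof}

\subsection{Speedup with short codes}

Consider a $g$-frame of length $L$ that carries exactly $uL/M$ packets of every flow. It has $uqL$ packets and at most $qL$ transmissions, so $u\le1$.

Suppose that flow $x$ is sent in a slot whose selection is $A$. We call this transmission \emph{clustered} if there is a set $D$ of at most $\rho$ coordinates such that at least $\delta q/2^w$ points of $A$ agree with $x$ outside $D$. We fix one such $D$ as its \emph{witness}. Let $\beta qL$ be the number of clustered transmissions in the frame.

\begin{lemma}\label{needcluster}
\emph{$u\le1-\frac1e+\frac{\lambda\beta}e+5\delta$.}
\end{lemma}
\begin{IEEEproof}
Fix a slot with selection $A$, and let $x\in A$. In all cases,
\[
\sum_{x'\in A}\lambda^{\dist(x,x')}\le1+\lambda q\le(\lambda+\delta)q.
\]
If the transmission of $x$ is not clustered, then fewer than $\delta q$ points of $A$ lie within distance $\rho$ of $x$, because there are at most $2^w$ choices of $D$. Every other point contributes at most $\lambda^\rho\le\delta$, so the sum is at most $2\delta q$. It follows that the average of $\Lambda(A)$ over the slots is at most $\lambda\beta+2\delta$.

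By Lemma \ref{tests}(a), the average test output must hear at least $(1-3\delta)uL$ transmissions of flows that it wants. It can hear one only in a slot whose selection it meets. By Lemma \ref{tests}(c),
\[
(1-3\delta)u\le1-\frac1e+\frac{\lambda\beta+2\delta}e+\delta.
\]
The claim follows since $u\le1$.
\end{IEEEproof}

\begin{lemma}\label{nocluster}
\emph{$u\le1-\beta+2\delta$.}
\end{lemma}
\begin{IEEEproof}
At most $qL/n$ generations are sent more than $n$ times. Together they hold at most $gqL/n\le\delta qL$ packets.

Take any other generation, say of flow $x$. Let $Z$ be the union of the witnesses of its clustered transmissions. Then $|Z|\le n\rho$, so $x$ lies in a parity output $H_{Z,c}$. Charge the packets of the generation to distinct transmissions of it that this output hears. Over all generations, at most $(1-\beta)qL$ packets are charged to transmissions that are not clustered.

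Call a parity output \emph{congested} in a slot if it wants at least $\delta q/2^w$ of the flows sent in that slot. Suppose that a packet is charged to a clustered transmission with witness $D$. Since $D\subseteq Z$, all points that agree with $x$ outside $D$ lie in $H_{Z,c}$. So this output is congested in the slot in which it hears the transmission.

For fixed $Z$, the sets $H_{Z,c}$ are disjoint, and at most $2^w/\delta$ of them are congested in a given slot. Each slot thus has at most $4^w/\delta\le\delta q$ congested outputs, and each of them hears at most one transmission. Hence at most $\delta qL$ packets are charged to clustered transmissions. Adding the three counts gives $uqL\le(1-\beta+2\delta)qL$.
\end{IEEEproof}

Combining Lemmas \ref{ideal}--\ref{nocluster}, we obtain the lower bound.

\begin{theorem}\label{lowerthm}
\emph{For every $t\in[1,\frac e{e-1}]$ and $\eta>0$, there is a constant $C$ with the following property. For all $g\ge1$ and all $K,N\ge e^{Cg}$, the $K\times N$ switch has an admissible rate vector $\rr'$ with}
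\[
s(\rr')\le t\qquad\text{\emph{and}}\qquad s_g(\rr')\ge1+\frac te-\eta.
\]
\end{theorem}
\begin{IEEEproof}
Add $\lambda/e$ times the inequality of Lemma \ref{nocluster} to that of Lemma \ref{needcluster}. The terms in $\beta$ cancel. As $1+\lambda/e=\tau+1/e$, we get
\[
(\tau+1/e)\,u\le\tau+6\delta.
\]
There are $g$-frames whose rate vectors approach $\rr/s_g(\rr)$. After we delete surplus packets, they carry equally many packets of every flow, with $u\to1/s_g(\rr)$. Therefore
\[
s_g(\rr)\ge\frac{\tau+1/e}{\tau+6\delta}.
\]
Let $\rr'=\kappa\rr$, where $\kappa=\min\{1,t(\tau-\delta)\}$. It is admissible, and $s(\rr')\le t$ by Lemma \ref{ideal}. As $\lambda$ varies, $\tau$ takes every value in $(1-\frac1e,1)$. When $\tau\to1/t$ and $\delta\to0$, we have $\kappa\to1$, and the lower bound on $s_g(\rr')=\kappa s_g(\rr)$ tends to $1+t/e$. So we can fix $\lambda$ and $\delta$ in terms of $t$ and $\eta$ alone. The pattern then uses $e^{O(g)}$ ports, and any further ports are left idle.
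\end{IEEEproof}

The case $t=1$ measures the cost of short codes on the coded rate region itself.

\begin{corollary}\label{threshold}
\emph{Let $\sigma(g,N)$ be the least $s$ such that $\RR\subseteq s\RR_g$ in the $N\times N$ switch with all flows allowed. As $g\to\infty$,}
\[
\sigma(g,N)\to
\begin{cases}
1+1/e&\text{\emph{if }}g/\log N\to0,\\
1&\text{\emph{if }}g/\log N\to\infty.
\end{cases}
\]
\end{corollary}
\begin{IEEEproof}
The first case follows from Theorems \ref{main} and \ref{lowerthm}, and the second from Proposition \ref{long}.
\end{IEEEproof}

\section{Short Codes for $K\times N$ Switches\\ with Unicasts and Broadcasts}\label{KxN}

In this section, we show that the gap of Corollary \ref{threshold} does not occur when every flow is a unicast or a broadcast. The reason is that all outputs want the same multicast flows, so one output can always fall back on the schedule of another. As in \cite{ksm}, $u_{ij}$ denotes the unicast from input $i$ to output $j$, and $b_{ij}$ the subflow of the broadcast of input $i$ to output $j$.

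\subsection{A random frame}

Let $\rr\in\RR$ and $g\ge4$. Put $\epsilon=\sqrt{(2\ln g)/g}<1$ and $p=\lceil2\epsilon g\rceil+1$. The frame has $g$ \emph{main} slots and $p$ \emph{repair} slots.

For each main slot $\nu$, we draw a stable set $I_\nu$ as in Theorem \ref{stab}, and we \emph{mark} each input with probability $\epsilon$. All these choices are independent. Input $i$ is \emph{active} in slot $\nu$ if it is marked, or if $I_\nu$ contains some $b_{ij}$. In a repair slot, all inputs are active. The broadcast of input $i$ gets a single generation, of size
\[
k_i=|\{\nu:b_{i1}\in I_\nu\}|\le g.
\]
If $k_i>0$, input $i$ sends this generation whenever it is active.

Fix an output $j$. A main slot $\nu$ is \emph{open} if $I_\nu$ contains $b_{ij}$ for some $i$. For a set $S$ of inputs, let $\Delta(S)$ be $\sum_{i\in S}k_i$ minus the number of open slots in which some member of $S$ is active. We call $j$ \emph{satisfied} if $\Delta(S)\le p$ for every $S$. By Hall's theorem, a satisfied output can receive all broadcasts using only open slots and repair slots.

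\begin{lemma}\label{satisfied}
\emph{Given the stable set and the marks of any one main slot, output $j$ is satisfied with probability at least $1-\frac2{g-1}$.}
\end{lemma}
\begin{IEEEproof}
Define $\Delta'$ in the same way as $\Delta$, but from the other $g-1$ main slots only. Then $\Delta\le\Delta'+1$. All slots below are among these $g-1$.

Let $W_\nu$ be the indicator that $I_\nu$ contains some $b_{i1}$, minus the indicator that $\nu$ is open. Let $U_\nu(S)$ indicate that $\nu$ is open and no member of $S$ is active. Let $V_\nu(S)$ indicate that $b_{i1}\in I_\nu$ for some $i\notin S$. Then
\begin{equation}\label{split}
\Delta'(S)=\sum_\nu W_\nu+\sum_\nu\big(U_\nu(S)-V_\nu(S)\big).
\end{equation}
Each $W_\nu$ has mean zero. By Hoeffding's inequality, the first sum reaches $\epsilon g$ with probability at most $e^{-\epsilon^2g/2}=1/g$.

Consider a fixed $S$ of size $l\ge1$. Let $\mu$ be the total broadcast rate of the inputs outside $S$, and let $\gamma=(1-\epsilon)^{-l}$. Then $\E V_\nu=\mu$. If $U_\nu=1$, then $b_{ij}\in I_\nu$ for some $i\notin S$, and no member of $S$ is marked. So $\E U_\nu\le\mu/\gamma$. Checking the four values of $(U_\nu,V_\nu)$ shows that
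\[
\gamma^{U_\nu-V_\nu}\le1+(\gamma-1)U_\nu+(\gamma^{-1}-1)V_\nu,
\]
and the right side has mean at most $1$. By Markov's inequality, the sum of $U_\nu-V_\nu$ over any fixed set of slots reaches $\epsilon g$ with probability at most $\gamma^{-\epsilon g}\le g^{-2l}$.

Say that slot $\nu$ \emph{names} input $i$ if $b_{i1}\in I_\nu$. Removing from $S$ an input that no slot names cannot decrease $\Delta'(S)$, and $\Delta'(\emptyset)=0$. So we need only consider sets of $l\ge1$ inputs that are named by some $l$ slots. There are at most $g^l$ choices of these slots. Once we condition on their outcomes, $S$ is fixed, they contribute $U_\nu=V_\nu=0$, and the other slots remain independent. Hence the second sum in (\ref{split}) reaches $\epsilon g$ for some such $S$ with probability at most $\sum_{l\ge1}g^lg^{-2l}=\frac1{g-1}$.

Outside these two events, $\Delta(S)\le2\epsilon g+1\le p$ for all $S$.
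\end{IEEEproof}

\subsection{Speedup of $1+O(\sqrt{(\log g)/g})$}

\begin{theorem}\label{ub}
\emph{Let $g\ge4$ and $\epsilon=\sqrt{(2\ln g)/g}$. In any $K\times N$ switch, every $\rr$ that has only unicasts and broadcasts satisfies}
\[
s_g(\rr)\le\frac{g-1}{g-3}\cdot\frac{1+2\epsilon+2/g}{1-\epsilon}\;s(\rr).
\]
\end{theorem}
\begin{IEEEproof}
By scaling, assume that $\rr\in\RR$, and take the random frame above. A satisfied output receives the broadcasts in open slots and repair slots. Any other output listens to input $i$ whenever $b_{i1}\in I_\nu$, and so hears it $k_i$ times. Thus every broadcast generation is always delivered. Its expected size is $g$ times the rate of its flow.

We send a packet of $u_{ij}$ in slot $\nu$, as a generation of size one, if $u_{ij}\in I_\nu$, input $i$ is not marked, and $j$ is satisfied. Since $I_\nu$ is stable, input $i$ is then not active and the slot is not open for $j$. So there is no conflict. By Lemma \ref{satisfied}, the expected number of these packets is at least $g(1-\epsilon)\frac{g-3}{g-1}$ times the rate of $u_{ij}$. The frame has length $g+p\le g(1+2\epsilon+2/g)$, and its expected rate vector lies in $\RR_g$.
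\end{IEEEproof}

Every speedup bound for this traffic with unrestricted codes, such as $\min(\frac{2K-1}K,\frac{2N}{N+1})$ from \cite{ksm}, therefore holds for generations of size $g$ up to a factor $1+O(\sqrt{(\log g)/g})$. Each generation is sent at most $g+p$ times, so a field of size $O(g)$ suffices for all $K$ and $N$.

\section{Conclusion}\label{conclusion}

We have measured how far coding can replace speedup when flows are coded in short disjoint generations. For $1\le t\le\frac e{e-1}$ and $1\ll g\ll\log N$, admissible traffic that needs speedup at most $t$ with unrestricted codes needs $1+t/e+o(1)$ in the worst case in an $N\times N$ switch. Thus, for general multicast traffic, part of the benefit of coding is available only to generations that grow with the switch. For unicasts and broadcasts, generations of a fixed size recover nearly all of it.

Several questions remain. We have not determined $\sigma(g,N)$ when $g$ is proportional to $\log N$. For unicasts and broadcasts, the worst-case factor over all switch sizes lies between $1+\frac1{g+1}$ and $1+O(\sqrt{(\log g)/g})$, by Proposition \ref{example} and Theorem \ref{ub}. Finally, our lower bound does not cover overlapping generations \cite{li} or coding across flows, and it would be interesting to know how much of the loss they can avoid.

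\end{document}
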